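# The exact parameter range for the system of general equilibrium problems: a subgradient extragradient method for λ/a + β/b ≤ 4, and no black-box method beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** The system of general equilibrium problems couples two equilibrium problems through mappings $\lambda A$ and $\beta B$, where $A$ and $B$ are $a$- and $b$-inverse strongly monotone. For $\lambda,\beta<2\min\{a,b\}$, Saechou and Kangtunyakarn gave a subgradient extragradient method that converges weakly to a common solution of this system and of variational inequalities. We extend their method, with no additional operator evaluations, to the range $\lambda/a+\beta/b\le4$. If a common solution exists, the iterates converge weakly when the defects $1-\alpha_n-\beta_n$ of the weights are summable. They converge strongly to the minimum-norm solution when the defects tend to zero and are not summable. In both cases $\beta_n$ stays away from $0$ and $1$. The range cannot be enlarged: for any constants with $\lambda/a+\beta/b>4$, no deterministic or randomized method that accesses $A$ through its values converges weakly to a solution on all solvable instances in $\ell_2$. This holds even when both bifunctions vanish.

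**KEYWORDS:** system of general equilibrium problems, general system of variational inequalities, subgradient extragradient algorithm, averaged mapping, oracle complexity

## 1 | INTRODUCTION

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. For $M:H\to H$ we write
$$VI(C,M)=\{x\in C:\langle Mx,y-x\rangle\ge0\ \ \forall y\in C\}.$$
A mapping $A$ is *$a$-inverse strongly monotone* ($a$-ism), where $a>0$, if
$$\langle Ax-Ay,x-y\rangle\ge a\|Ax-Ay\|^2\qquad\text{for all }x,y.$$
Equivalently, $I-2aA$ is nonexpansive. Since the iterates below may leave $C$, all mappings are defined on $H$. This is no restriction for ism mappings, which extend from $C$ to $H$ with the same constant by Kirszbraun's theorem.

The equilibrium problem [1] for $F:C\times C\to\mathbb R$ asks for $x\in C$ with $F(x,\cdot)\ge0$. We use the standard hypotheses, for all $x,y,z\in C$:

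(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Let $F,Q$ satisfy (A1)–(A4), let $A$ be $a$-ism, let $B$ be $b$-ism, and let $\lambda,\beta,r>0$. The *system of general equilibrium problems* (SGEP) of Saechou and Kangtunyakarn [2] asks for $(x^*,y^*)\in C\times C$ with
$$\begin{cases}F(x^*,y)+\frac1r\langle y-x^*,x^*-y^*+\lambda Ay^*\rangle\ge0&\forall y\in C,\\[2pt] Q(y^*,x)+\frac1r\langle x-y^*,y^*-x^*+\beta Bx^*\rangle\ge0&\forall x\in C.\end{cases}\tag{1}$$
With the resolvents $T_r^F,T_r^Q$ of Lemma 1, put
$$Y=T_r^Q(I-\beta B),\qquad\varphi=T_r^F(I-\lambda A)Y,\qquad p=\frac\lambda a,\qquad q=\frac\beta b.$$
Then (1) says that $x^*\in\operatorname{Fix}\varphi$ and $y^*=Yx^*$. The numbers $\lambda$ and $\beta$ are data of the problem, and changing them generally changes the solutions. A restriction on $(p,q)$ therefore limits which systems can be solved.

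In 1999, Verma [3] considered (1) with $F=Q=0$ and $A=B$. In 2008, Ceng, Wang and Yao [4] allowed $A\ne B$, which gives the *general system of variational inequalities* (GSVI). They proved strong convergence of a relaxed extragradient method in the square
$$p<2,\qquad q<2,\tag{2}$$
where every factor of $\varphi$ is nonexpansive. Later work added bifunctions, further constraints and viscosity terms; see, for example, [5, 6]. The convergence theorems for (1) with general ism mappings that are known to us do not go beyond this square and its boundary.

In 2011, Censor, Gibali and Reich [7] replaced the second projection in Korpelevich's method [8] by a projection onto a half-space. One step of their method is the mapping $S$ given by
$$y=P_C(x-\gamma Mx),\quad D=\{z:\langle x-\gamma Mx-y,z-y\rangle\le0\},\quad Sx=P_D(x-\gamma My).\tag{3}$$

Saechou and Kangtunyakarn [2] took $M=\bar a\bar A+(1-\bar a)\bar B$ with $\bar A,\bar B$ ism. Using weights $\alpha_n+\beta_n\le1$ as in Kanzow and Shehu [9], they studied
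$$x_{n+1}=\alpha_nSx_n+\beta_n\varphi(x_n).\tag{4}$$
Their main theorem assumes $\lambda,\beta<2\min\{a,b\}$, $0<c\le\beta_n\le d<1$ and $\sum(1-\alpha_n-\beta_n)<\infty$. It gives weak convergence to a point $z$ of the common solution set $\xi$, assumed nonempty, together with $P_\xi x_n\to z$.

In 2021 and 2022, Giselsson and Moursi [10] and Bartz, Dao and Phan [11] obtained composition rules in which one factor need not be nonexpansive. Such rules make a relaxation $(1-t)I+t\varphi$ averaged for some $(p,q)$ outside (2).

We show that the exact range for (1) is the triangle
$$p+q\le4.\tag{5}$$
Relaxing $\varphi$ cannot cover this triangle (Example 1), so we replace $\varphi$ by a mapping of two variables. Call $(\tau,\nu)\in(0,1]\times(-1,1)$ *admissible* if
$$\tau\Big(\frac p2-1\Big)\le(1-\tau)\nu\le\tau\Big(1-\frac q2\Big),\tag{6}$$
with both inequalities strict when $\tau=1$. Condition (6) implies (5). Conversely, under (5) the pair
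$$\tau=\frac12,\qquad\nu=\frac{p-q}4\tag{7}$$
is admissible.

**Algorithm 1.1.** Choose an admissible pair $(\tau,\nu)$, points $x_1,w_1\in H$, and weights $\alpha_n,\beta_n\ge0$ with $\delta_n:=1-\alpha_n-\beta_n\ge0$. With $S$ as in (3), compute
$$\begin{cases}v_n=T^Q_{\tau r}\big((1-\tau)w_n+\tau(x_n-\beta Bx_n)\big),\\ u_n=T^F_{\tau r}\big((1-\tau)x_n+\tau(v_n-\lambda Av_n)\big),\\ x_{n+1}=\alpha_nSx_n+\beta_nu_n,\\ w_{n+1}=(1-\beta_n)w_n+\beta_n\big(v_n+\nu(u_n-x_n)\big).\end{cases}$$

Each iteration evaluates $A$, $B$, $S$ and each resolvent once. In the square (2) one may take $\tau=1$, and then $\{x_n\}$ is exactly the sequence (4).

Theorem 1 proves convergence on the whole triangle (5), including the edge $p+q=4$. Theorem 2 proves that at any point outside it no black-box method converges to a solution on all solvable instances. To our knowledge both statements are new, also for the GSVI.

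Enlarging the state space of a splitting method is a known device, called lifting by Ryu [12]. The constant $4$ also occurs in enlarged step-size ranges for Davis–Yin splitting [13], where it bounds a parameter of the algorithm rather than the data of the problem.

Section 2 contains the lemmas, and Section 3 the two main theorems. Section 4 treats the GSVI and shows that (5) is also a complexity threshold in finite dimensions. Section 5 gives an example.

## 2 | PRELIMINARIES

Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$. We use two standard facts [14].

* *Demiclosedness.* If $T$ is nonexpansive, then $\operatorname{Fix}T$ is closed and convex. Moreover, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.
* *Opial's lemma.* Suppose that $\|x_n-z\|$ converges for every $z$ in a nonempty set containing all weak cluster points of $\{x_n\}$. Then $\{x_n\}$ converges weakly to a point of that set.

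**Lemma 1.** (See [1, 15].) Let $F$ satisfy (A1)–(A4) and let $r>0$. For each $x\in H$ there is exactly one $z=T_r^Fx\in C$ such that
$$F(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\qquad\forall y\in C.$$
Moreover, $\|T_r^Fx-T_r^Fx'\|^2\le\langle T_r^Fx-T_r^Fx',x-x'\rangle$.

**Lemma 2.** (See [16].) If $\bar A,\bar B$ are ism and $VI(C,\bar A)\cap VI(C,\bar B)\ne\emptyset$, then this intersection equals $VI(C,\bar a\bar A+(1-\bar a)\bar B)$ for every $\bar a\in(0,1)$.

The next lemma is essentially contained in [7].

**Lemma 3.** Let $M$ be monotone and $L$-Lipschitz, and let $0<\gamma<1/L$.

(a) For $x\in H$ and $x^*\in VI(C,M)$,
$$\|Sx-x^*\|^2\le\|x-x^*\|^2-\tfrac{1-\gamma L}2\|x-Sx\|^2.$$

(b) If $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$, then $x\in VI(C,M)$.

*Proof.* (a) Put $z=Sx$. We have $x^*\in C\subset D$ and $\langle My,y-x^*\rangle\ge0$. Hence
$$\begin{aligned}\|z-x^*\|^2&\le\|x-x^*\|^2-\|x-z\|^2+2\gamma\langle My,y-z\rangle\\&=\|x-x^*\|^2-\|x-y\|^2-\|y-z\|^2+2\langle x-\gamma My-y,z-y\rangle.\end{aligned}$$
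Since $z\in D$, the last term is at most
$$2\gamma\langle Mx-My,z-y\rangle\le\gamma L\big(\|x-y\|^2+\|y-z\|^2\big).$$
Now use $\|x-z\|^2\le2\|x-y\|^2+2\|y-z\|^2$.

(b) Since $y=P_D(x-\gamma Mx)$, we have $\|Sx-y\|\le\gamma L\|x-y\|$, and so $(1-\gamma L)\|x-y\|\le\|x-Sx\|$. Thus $x_k-y_k\to0$, and the weak limit $x$ lies in $C$. For $z\in C$,
$$\langle Mz,z-y_k\rangle\ge\langle My_k,z-y_k\rangle\ge\big\langle My_k-Mx_k+\gamma^{-1}(x_k-y_k),z-y_k\big\rangle\to0.$$
Hence $\langle Mz,z-x\rangle\ge0$. Replace $z$ by $x+t(z-x)$, divide by $t$, and let $t\downarrow0$. □

Fix an admissible pair $(\tau,\nu)$, and put $\kappa=(1-\tau)\nu$ and $m=1-\kappa>0$. Let $\mathbf H$ be $H\times H$ with the Hilbert norm
$$|(x,w)|^2=m\|x\|^2+(1-\tau)\|w\|^2.$$
For $Z=(x,w)$ define
$$\begin{gathered}v=T^Q_{\tau r}\big((1-\tau)w+\tau(x-\beta Bx)\big),\qquad u=T^F_{\tau r}\big((1-\tau)x+\tau(v-\lambda Av)\big),\\ \Psi Z=\big(u,\ v+\nu(u-x)\big).\end{gathered}\tag{8}$$
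If $\tau=1$, the second coordinate has weight zero and does not affect $u$ or $v$. In that case we discard it, so that $\mathbf H=H$ and $\Psi=\varphi$.

Since $I-\lambda A=(1-\frac p2)I+\frac p2(I-2aA)$ and $p<4$, this mapping is $3$-Lipschitz. The same holds for $I-\beta B$ and for $Y$.

For two points $Z,Z'$, a hat denotes a difference: $\hat x=x-x'$, $\hat v=v-v'$, and so on. With $\mathsf b=\beta(Bx-Bx')$, put
$$\begin{aligned}\Sigma(Z,Z')&=2\langle\mathsf b,\hat v\rangle+\frac q2\|\hat x-\hat v\|^2\\&=2\Big(\langle\mathsf b,\hat x\rangle-\frac{\|\mathsf b\|^2}q\Big)+\frac2q\Big\|\mathsf b-\frac q2(\hat x-\hat v)\Big\|^2.\end{aligned}\tag{9}$$
Both terms in the last line are nonnegative, the first because $B$ is $b$-ism.

The following lemma shows that $\Psi$ is averaged, even when $\varphi$ is expansive.

**Lemma 4.** There are constants $\rho,K>0$ with the following properties.

(a) $\operatorname{Fix}\Psi=\{(x,Yx):x\in\operatorname{Fix}\varphi\}$.

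(b) For all $Z,Z'\in\mathbf H$,
$$|\Psi Z-\Psi Z'|^2\le|Z-Z'|^2-\rho\,|(I-\Psi)Z-(I-\Psi)Z'|^2-\tau\Sigma(Z,Z').$$

(c) For $Z=(x,w)$ and $P=(x^*,Yx^*)\in\operatorname{Fix}\Psi$,
$$|Z-P|^2\le K\big(\|x-x^*\|^2+|Z-\Psi Z|^2\big).$$

*Proof.* Parts (a) and (c) are trivial for $\tau=1$, so in their proofs we assume $\tau<1$.

(a) The equation $\Psi Z=Z$ means $u=x$ and $v=w$. Write these two equations out using Lemma 1. The factor $\tau$ cancels, and what remains is (1) for the pair $(x,w)$.

(b) Lemma 1 gives $\langle(1-\tau)\hat w+\tau\hat x-\tau\mathsf b-\hat v,\hat v\rangle\ge0$. By (9) and the identity $2\langle h-\hat v,\hat v\rangle=\|h\|^2-\|\hat v\|^2-\|h-\hat v\|^2$, this becomes
$$\|\hat v\|^2\le(1-\tau)\big(\|\hat w\|^2-\|\hat w-\hat v\|^2\big)+\tau\|\hat x\|^2-\tau\Big(1-\frac q2\Big)\|\hat x-\hat v\|^2-\tau\Sigma.\tag{10}$$
The same computation for $u$, with the nonnegative analogue of $\Sigma$ dropped, gives
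$$\|\hat u\|^2\le(1-\tau)\big(\|\hat x\|^2-\|\hat x-\hat u\|^2\big)+\tau\|\hat v\|^2-\tau\Big(1-\frac p2\Big)\|\hat v-\hat u\|^2.\tag{11}$$
Since $2\langle\hat v,\hat u-\hat x\rangle=\|\hat u\|^2-\|\hat x\|^2+\|\hat x-\hat v\|^2-\|\hat v-\hat u\|^2$, we also have
$$\begin{aligned}|\Psi Z-\Psi Z'|^2={}&\|\hat u\|^2+(1-\tau)\|\hat v\|^2-\kappa\|\hat x\|^2+(1-\tau)\nu^2\|\hat x-\hat u\|^2\\&+\kappa\big(\|\hat x-\hat v\|^2-\|\hat v-\hat u\|^2\big).\end{aligned}$$
Bound the first two terms on the right by adding (10) and (11). This yields
$$\begin{aligned}|\Psi Z-\Psi Z'|^2\le{}&|Z-Z'|^2-(1-\tau)\big[\|\hat w-\hat v\|^2+(1-\nu^2)\|\hat x-\hat u\|^2\big]\\&-c_1\|\hat x-\hat v\|^2-c_2\|\hat v-\hat u\|^2-\tau\Sigma,\end{aligned}\tag{12}$$
where $c_1=\tau(1-\frac q2)-\kappa$ and $c_2=\tau(1-\frac p2)+\kappa$ are nonnegative by (6). Now
$$(I-\Psi)Z-(I-\Psi)Z'=\big(\hat x-\hat u,\ \hat w-\hat v+\nu(\hat x-\hat u)\big).$$
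If $\tau<1$, the squared norm of this vector is at most a constant times the bracket in (12), because $|\nu|<1$. If $\tau=1$, then $c_1,c_2>0$ and $\|\hat x-\hat u\|^2\le2\|\hat x-\hat v\|^2+2\|\hat v-\hat u\|^2$. In both cases (b) follows.

(c) Take $Z'=P$. Then $\hat w-\hat v=w-v$ and $\|\hat v\|\le(1-\tau)\|\hat w\|+3\tau\|\hat x\|$. Hence
$$\tau\|\hat w\|\le\|w-v\|+3\tau\|\hat x\|.$$
Finally, $\|w-v\|$ is at most a constant times $|Z-\Psi Z|$, since $Z-\Psi Z=(x-u,\ w-v+\nu(x-u))$. □

The last lemma prepares the impossibility theorem. It adapts a familiar device of descriptive set theory, the coding of "infinitely often" by a branch of a tree (see [17]). Let $\Omega=\{-2,-1,1,2\}^{\mathbb N}$ carry the product topology.

**Lemma 5.** There are a separable infinite-dimensional Hilbert space $X$, a unit vector $e\in X$, and $56$-Lipschitz functions $g_\sigma:X\to[0,1]$, $\sigma\in\Omega$, with the following properties.

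(a) Each $g_\sigma$ has a zero, and $g_\sigma(v)=1$ for $\|v\|\ge2$. If $\sigma$ is eventually positive, every zero satisfies $\langle v,e\rangle=1$. If $\sigma$ is eventually negative, every zero satisfies $\langle v,e\rangle=-1$.

(b) $g_\sigma(v)=\Theta(v,j_\sigma(v))$, where $\Theta$ is a Borel function independent of $\sigma$, and $j_\sigma:X\to\{0,1,\dots,\infty\}$ is Borel. For fixed $v$, we have $j_\sigma(v)=\infty$ for at most one $\sigma$, and $\sigma\mapsto j_\sigma(v)$ is constant near every $\sigma$ at which it is finite.

*Proof.* A *word* is a nonempty finite string of the four letters. Its *sign* is the sign of its last letter. Its *level* $N(\omega)$ is the number of its letters of that sign. The *parent* of a word of level $N\ge2$ is its longest proper prefix of the same sign, which has level $N-1$.

Let $X$ have an orthonormal basis consisting of $e$ and one vector $e_\omega$ for each word. Define
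$$c_\omega=\begin{cases}\operatorname{sign}(\omega)\,e+\frac14e_\omega,&N(\omega)=1,\\ c_{\operatorname{parent}(\omega)}+4^{-N(\omega)}e_\omega,&N(\omega)\ge2.\end{cases}$$
For a word $\omega$ of level $N$, let $U_\omega$ be the closed ball with centre $c_\omega$ and radius $\frac23\,4^{-N}$, and put
$$\chi_\omega(v)=\min\Big\{1,\ 4^{N+1}\big(\tfrac23\,4^{-N}-\|v-c_\omega\|\big)_+\Big\}.$$
The ball of any child of $\omega$ lies within distance $\frac5{12}4^{-N}$ of $c_\omega$. It is therefore contained in $U_\omega$, and $\chi_\omega=1$ on it. Since $\sqrt2>\frac43$, induction on the level shows that different words of the same level have disjoint balls. Thus the words whose balls contain a given $v$ form a chain, possibly empty, in which each word is the parent of the next.

Write $\omega\prec\sigma$ if $\omega$ is a prefix of $\sigma$, and define
$$g_\sigma=1-7\sum_{\omega\prec\sigma}8^{-N(\omega)}\chi_\omega.$$
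A sequence $\sigma$ has at most two prefixes of each level, so the Lipschitz constant is at most $14\sum_{N\ge1}8^{-N}4^{N+1}=56$. At each point at most one word per level contributes, and $7\sum_{N\ge1}8^{-N}=1$. Hence $0\le g_\sigma\le1$.

(a) All the balls lie in $\{\|v\|<2\}$. Some sign occurs infinitely often in $\sigma$. The prefixes of that sign form an infinite chain, and the limit of their centres is a zero of $g_\sigma$.

Conversely, a zero $v$ lies in the balls of an infinite chain of prefixes of $\sigma$. Their common sign occurs infinitely often in $\sigma$. It equals $\langle v,e\rangle$, because $v$ is the limit of the centres.

(b) Let $j_\sigma(v)$ be the number of words $\omega\prec\sigma$ with $v\in U_\omega$. These words form an initial part of the chain of $v$, so we may take
$$\Theta(v,j)=1-7\sum_{N(\omega)\le j}8^{-N(\omega)}\chi_\omega(v).$$
An infinite chain consists of prefixes of only one $\sigma$. A finite value $j_\sigma(v)=j$ is determined by which of the first $j+1$ words of the chain (or all its words, if there are fewer) are prefixes of $\sigma$. This involves only finitely many letters of $\sigma$. □

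## 3 | MAIN RESULTS

We first prove convergence on the triangle (5), and then show that the triangle cannot be enlarged.

**Theorem 1.** Let $F,Q$ satisfy (A1)–(A4), and let $A,B:H\to H$ be $a$-ism and $b$-ism, respectively. Let $M:H\to H$ be monotone and $L$-Lipschitz, and let $0<\gamma<1/L$. Suppose that $r,\lambda,\beta>0$,
$$\frac\lambda a+\frac\beta b\le4,\qquad\text{and}\qquad\xi:=VI(C,M)\cap\operatorname{Fix}\varphi\ne\emptyset.$$
Run Algorithm 1.1 with any admissible pair, for instance (7), and with $0<c\le\beta_n\le d<1$. Then $\xi$ is closed and convex, and the following hold.

(i) If $\sum\delta_n<\infty$, then $x_n\rightharpoonup z$ for some $z\in\xi$, and $P_\xi x_n\to z$.

(ii) If $\delta_n\to0$ and $\sum\delta_n=\infty$, then $x_n\to z:=P_\xi0$.

If $\tau<1$, then $(x_n,w_n)$ converges to the solution $(z,Yz)$ of (1), weakly in case (i) and strongly in case (ii).

*Proof.* Put $\Xi=\{(x,Yx):x\in\xi\}$. By Lemma 4(a), this is the set of fixed points of $\Psi$ whose first coordinate lies in the closed convex set $VI(C,M)$. By Lemma 4(b), $\Psi$ is nonexpansive, so $\Xi$ is closed and convex. Hence $\xi$ is convex. It is closed because $\varphi$ is continuous.

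Write $Z_n=(x_n,w_n)$, $\mathbf S(x,w)=(Sx,w)$, and
$$E_n=\alpha_n|Z_n-\mathbf SZ_n|^2+\beta_n|Z_n-\Psi Z_n|^2.$$
Decrease $\rho$ so that $\rho\le(1-\gamma L)/2$. In both cases $\delta_n\to0$, so $\alpha_n\ge(1-d)/2$ for large $n$.

**Step 1. The basic estimate.** Let $P=(x^*,Yx^*)\in\Xi$ and $s_n=|Z_n-P|^2$. Put
$$\widetilde Z_n=\alpha_n\mathbf SZ_n+\beta_n\Psi Z_n+\delta_nZ_n,$$
so that $Z_{n+1}=\widetilde Z_n-\delta_n(x_n,0)$. Convexity of the squared norm and Lemmas 3(a) and 4(b) give
$$|\widetilde Z_n-P|^2\le s_n-\rho E_n,\qquad|\widetilde Z_n-Z_n|^2\le E_n.$$
With $K_0=1+2/\rho$, it follows that
$$\begin{aligned}s_{n+1}&\le s_n-\rho E_n-2m\delta_n\langle x_n,x_n-x^*\rangle+2\delta_n\|x_n\|\sqrt{mE_n}+m\delta_n^2\|x_n\|^2\\&\le s_n-\frac\rho2E_n-m\delta_n\|x_n-x^*\|^2+m\delta_nb_n,\end{aligned}$$
where
$$b_n=\|x^*\|^2-(1-K_0\delta_n)\|x_n\|^2.$$
Lemma 4(c) gives $\|x_n-x^*\|^2\ge s_n/K-E_n/c$. Put $\theta=m/K$. There is then an $n_0$, independent of $P$, such that for $n\ge n_0$ we have $\theta\delta_n\le1$, $b_n\le\|x^*\|^2$, and
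$$s_{n+1}\le(1-\theta\delta_n)s_n-\frac\rho4E_n+m\delta_nb_n.\tag{13}$$
In particular $s_{n+1}\le\max\{s_n,K\|x^*\|^2\}$, so $\{Z_n\}$ is bounded.

**Step 2. Weak cluster points.** Suppose that $E_{n_k}\to0$. Then $x_{n_k}-Sx_{n_k}\to0$ and $Z_{n_k}-\Psi Z_{n_k}\to0$. By Lemma 3(b) and demiclosedness, every weak cluster point of $\{Z_{n_k}\}$ lies in $\Xi$.

**Step 3. Weak convergence in case (i).** By (13), for $n\ge n_0$,
$$s_{n+1}\le s_n-\frac\rho4E_n+m\delta_n\|x^*\|^2.\tag{14}$$
Hence $\{s_n\}$ converges for every $P\in\Xi$, and $\sum E_n<\infty$. Step 2 and Opial's lemma give $Z_n\rightharpoonup Z^*=(z,Yz)\in\Xi$.

**Step 4. Convergence of the projections in case (i).** Put $m'=m+1-\tau$. We claim that every bounded sequence $P_n=(z_n,Yz_n)$ in $\Xi$ satisfies
$$|Z_n-P_n|^2-m'\|x_n-z_n\|^2\to0.\tag{15}$$
This is trivial for $\tau=1$. For $\tau<1$, use the hat notation for the pair $Z_n,P_n$. Since $Z_n-\Psi Z_n\to0$, Lemma 4(b) gives
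$$\tau\Sigma(Z_n,P_n)\le|Z_n-P_n|^2-|\Psi Z_n-P_n|^2\to0.$$
By (9), therefore,
$$\mathsf b_n-\tfrac q2(\hat x_n-\hat v_n)\to0,\qquad\langle\mathsf b_n,\hat x_n\rangle-\tfrac1q\|\mathsf b_n\|^2\to0.$$
All these sequences are bounded. Substituting the first relation into the second gives $\|\hat x_n\|^2-\|\hat v_n\|^2\to0$. Since $\hat w_n-\hat v_n=w_n-v_n\to0$, claim (15) follows.

Now take $z_n=P_\xi x_n$, which is bounded, and put $\ell=\lim|Z_n-Z^*|^2$. Summing (14) with $P=P_n$ gives, for $n\ge n_0$,
$$\ell\le\ell+|Z^*-P_n|^2=\lim_{k\to\infty}|Z_k-P_n|^2\le|Z_n-P_n|^2+m\|z_n\|^2\sum_{k\ge n}\delta_k.$$
By (15), $\liminf\|x_n-z_n\|^2\ge\ell/m'$. Applied to the constant sequence $Z^*$, (15) gives $\|x_n-z\|^2\to\ell/m'$. The projection inequality
$$\|z_n-z\|^2\le\|x_n-z\|^2-\|x_n-z_n\|^2$$
now shows that $z_n\to z$.

**Step 5. Strong convergence in case (ii).** We use a two-case argument in the spirit of Maingé [18]. Take $x^*=P_\xi0$ and $\varepsilon>0$.

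There is $\eta>0$ such that, for all large $n$, $E_n\le\eta$ implies $b_n\le\varepsilon$. Otherwise, by Step 2, some subsequence with $b_{n_k}>\varepsilon$ would have $x_{n_k}\rightharpoonup x\in\xi$. Then $\|x\|^2\le\|x^*\|^2-\varepsilon$, contradicting the choice of $x^*$.

If instead $E_n>\eta$ and $n$ is large, then $m\delta_nb_n\le m\delta_n\|x^*\|^2\le\rho E_n/4$. In either case (13) gives, for all large $n$,
$$s_{n+1}\le(1-\theta\delta_n)s_n+\theta\delta_nK\varepsilon.$$
Since $\sum\delta_n=\infty$, we obtain $\limsup s_n\le K\varepsilon$. Hence $s_n\to0$. □

**Corollary 1.** Let $\bar A,\bar B$ be $\bar\alpha$-ism and $\bar\beta$-ism, let $\bar a\in(0,1)$, and let $0<\gamma<\min\{\bar\alpha,\bar\beta\}$. Then Theorem 1 holds with $M=\bar a\bar A+(1-\bar a)\bar B$ and
$$\xi=VI(C,\bar A)\cap VI(C,\bar B)\cap\operatorname{Fix}\varphi,$$
provided this set is nonempty.

*Proof.* The mapping $M$ is monotone and Lipschitz with constant $1/\min\{\bar\alpha,\bar\beta\}$. Apply Lemma 2. □

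*Remark 1.* For $\lambda,\beta<2\min\{a,b\}$ and $\tau=1$, case (i) of Corollary 1 is the main theorem of [2]. The statement there also admits $\gamma=\min\{\bar\alpha,\bar\beta\}$, but this endpoint has to be excluded. Take $H=C=\mathbb R$, $\bar A=\bar B=I$, $\gamma=1$, $A=B=0$, $F=Q=0$ and $\alpha_n=\beta_n=\frac12$. Then $\xi=\{0\}$, while (4) gives $x_{n+1}=x_n$.

For the converse we need a model of computation. A *black-box method* knows all the data except $A$. At step $n$ it selects a point of $H$, receives the value of $A$ there, and outputs $x_n\in H$. The selected points and the outputs are arbitrary functions of the values received so far. In a *randomized* method they are jointly measurable functions of these values and of a random seed.

The model covers every scheme that makes finitely many evaluations of $A$ per iteration, since outputs may be repeated. In particular, it covers inertial, viscosity, hybrid projection and line-search schemes.

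**Theorem 2.** Let $a,b,\lambda,\beta>0$ satisfy $\lambda/a+\beta/b>4$. Let $H=\ell_2$, $F=Q=0$ and $M=0$. There are a bounded closed convex set $C$, an affine $b$-ism mapping $B$, and $a$-ism mappings $A_\sigma$, $\sigma\in\Omega$, such that:

(i) for each $\sigma$, the corresponding set $\xi_\sigma=\operatorname{Fix}\varphi$ is nonempty;

(ii) no deterministic or randomized black-box method produces, for every $\sigma$, a sequence that almost surely converges weakly to a point of $\xi_\sigma$.

*Proof.* Let $X,e,g_\sigma$ be as in Lemma 5, and identify $H$ with $X\times X\times\mathbb R$.

**Step 1. The constants.** For $0<t<1$ and $y\ge0$ put
$$\Gamma(y)=\frac{1+(y-1)t^2}{1+t^2}>0.$$
As $t\to0$, we have $\Gamma(p)\Gamma(q)=1+(p+q-4)t^2+O(t^4)$. Fix $t$ for which this product exceeds $1$. Since $\Gamma(0)^2<1$, there is $s\in(0,1)$ such that
$$\Gamma_1\Gamma_2=1,\qquad\text{where }\Gamma_1=\Gamma(sp),\quad\Gamma_2=\Gamma(sq).\tag{16}$$

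**Step 2. The data.** Let $f_0,f_1,\dots$ be an orthonormal basis of $X$, and let $V$ be the shift $Vf_i=f_{i+1}$. Let $\Pi_R$ denote the projection onto the ball $\{\|v\|\le R\}$. Following the idea of Kakutani's fixed-point-free mapping of the ball, put
$$W(v)=(2-\|v\|)_+f_0+V\Pi_2v,\qquad G_\sigma(v)=g_\sigma(v)W(v).$$
The two terms of $W$ are orthogonal, so $0<\|W(v)\|\le2$. Thus the mappings $G_\sigma$ are uniformly bounded and uniformly Lipschitz, and $G_\sigma$ has the same zeros as $g_\sigma$. Since $V$ has no eigenvectors,
$$G_\sigma(v)\notin\mathbb Rv\qquad\text{whenever }\|v\|\ge2.\tag{17}$$

Choose $\varepsilon>0$ with $|1-2s|+\frac{2\varepsilon}p\operatorname{Lip}(G_\sigma)\le1$ for all $\sigma$. Choose $R>\frac2t\max\{1,\Gamma_1\}+2\varepsilon$, and define
$$C_\pm=\{(h,\pm th,\pm1):\|h\|\le R\},\qquad C=\operatorname{conv}(C_+\cup C_-).$$
The set $C$ is weakly compact, hence bounded and closed. For a constant $\Lambda$ to be fixed below, put
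$$\lambda A_\sigma(u,v,\zeta)=\big(0,\ spv+\varepsilon G_\sigma(v),\ -\Lambda\big),\qquad\beta B(u,v,\zeta)=(0,\ sqv,\ \Lambda).$$
The mappings $I-2aA_\sigma$ and $I-2bB$ act separately on the three factors and are nonexpansive on each. So $A_\sigma$ is $a$-ism and $B$ is $b$-ism.

**Step 3. The solutions.** Let $y\in C$, $y'=y-\lambda A_\sigma y$ and $x=P_{C_+}y'$. The first two coordinates of $y'$ are bounded independently of $y$, $\sigma$ and $\Lambda$, and the third is at least $\Lambda-1$. Hence, for $z\in C_-$,
$$\langle y'-x,z-x\rangle\le K_1-2(\Lambda-2),$$
with $K_1$ independent of $y,z,\sigma,\Lambda$. For $z\in C_+$ the left side is nonpositive. Therefore $P_Cy'=P_{C_+}y'$ when $\Lambda$ is large. In the same way, $P_C(x-\beta Bx)=P_{C_-}(x-\beta Bx)$ for all $x\in C$ when $\Lambda$ is large. Fix such a $\Lambda$.

Both resolvents equal $P_C$. Computing the projections onto $C_\pm$, we find that the solutions of (1) are exactly the pairs $x^*=(h,th,1)$, $y^*=(k,-tk,-1)$ with
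$$k=\Pi_R(\Gamma_2h),\qquad h=\Pi_R\Big(\Gamma_1k-\frac{\varepsilon t}{1+t^2}G_\sigma(-tk)\Big).\tag{18}$$
The projection $\Pi_R$ multiplies each vector by a positive scalar, so (18) forces $G_\sigma(-tk)\in\mathbb Rk$. By (17), $\|tk\|<2$. By the choice of $R$, both projections in (18) then act as the identity. In view of (16), the equations reduce to $h=\Gamma_1k$ and $G_\sigma(-tk)=0$. Conversely, every zero of $G_\sigma$ has norm less than $2$ and gives a solution of (18). Thus
$$\xi_\sigma=\{(-\Gamma_1v/t,\ -\Gamma_1v,\ 1):g_\sigma(v)=0\},$$
which proves (i).

Put $f(u,v,\zeta)=-\langle v,e\rangle/\Gamma_1$. By Lemma 5(a), $f=1$ on $\xi_\sigma$ if $\sigma$ is eventually positive, and $f=-1$ on $\xi_\sigma$ if $\sigma$ is eventually negative.

**Step 4. No method succeeds.** Fix a method. A deterministic method is treated as having a one-point seed space.

By Lemma 5(b), the answer to a query $(u,v,\zeta)$ is determined by the query and by $j_\sigma(v)$. For each finite list $\mathbf j$ of nonnegative integers, let $v_{\mathbf j}$ be the middle coordinate of the next query when the previous answers are those encoded by $\mathbf j$. This is a random point that does not depend on $\sigma$.

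For fixed $\mathbf j$, the events $\{j_\sigma(v_{\mathbf j})=\infty\}$, $\sigma\in\Omega$, are pairwise disjoint, so only countably many of them have positive probability. There are countably many lists. Hence there is $\Omega_0\subset\Omega$ with countable complement such that, for each $\sigma\in\Omega_0$, almost surely all values of $j_\sigma$ met during the run on $A_\sigma$ are finite.

Fix $\sigma\in\Omega_0$ and $n$. For almost every seed, Lemma 5(b) gives a neighbourhood of $\sigma$ on which the first $n$ answers, and hence the output $x_n$, do not change. By dominated convergence,
$$\phi_n(\sigma)=\mathbb E\,\arctan f\big(x_n(\sigma)\big)$$
is continuous on $\Omega_0$.

Suppose that the method succeeds for every $\sigma$. Then $\phi_n$ converges pointwise to a function $\phi$. By Step 3, $\phi=\pi/4$ at eventually positive sequences and $\phi=-\pi/4$ at eventually negative ones. Every cylinder of $\Omega$ contains uncountably many sequences of each kind, so both kinds are dense in $\Omega_0$. Hence $\phi|_{\Omega_0}$ is nowhere continuous.

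But $\Omega_0$ is a nonempty $G_\delta$ subset of a compact metric space, so it is a Polish space. By Baire's theorem [17, Section 24], a pointwise limit of continuous real functions on such a space has a point of continuity. This contradiction proves (ii). □

## 4 | APPLICATION

### 4.1 | The general system of variational inequalities

For $F=Q=0$, system (1) is the GSVI of [4]: find $(x^*,y^*)\in C\times C$ with
$$\langle\lambda Ay^*+x^*-y^*,x-x^*\rangle\ge0,\qquad\langle\beta Bx^*+y^*-x^*,x-y^*\rangle\ge0\qquad\forall x\in C.\tag{19}$$

**Corollary 2.** Fix $a,b,\lambda,\beta>0$. Consider all solvable systems (19) in $\ell_2$ in which $A$ is $a$-ism and $B$ is $b$-ism. The following are equivalent:

(i) $\lambda/a+\beta/b\le4$;

(ii) some deterministic black-box method always converges strongly to the first component of a solution;

(iii) some randomized black-box method always converges weakly, almost surely, to the first component of a solution.

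*Proof.* Under (i), apply Theorem 1(ii) with $M=0$, $\beta_n=\frac12$ and $\delta_n=\frac1{n+2}$. The rules of this method are continuous, so it gives both (ii) and (iii). If (i) fails, Theorem 2 excludes both. □

### 4.2 | The complexity of the system of general equilibrium problems

The same threshold appears in finite dimensions, as a jump in the number of evaluations required.

**Theorem 3.** (i) Let $p+q\le4$ and $\operatorname{Fix}\varphi\ne\emptyset$, and define $\Psi$ by (7) and (8). Starting from $Z_0=(x_0,Yx_0)$, put
$$Z_{n+1}=(x_{n+1},w_{n+1})=\tfrac1{n+2}Z_0+\tfrac{n+1}{n+2}\Psi Z_n.$$
Then, in every Hilbert space,
$$\|x_n-\varphi(x_n)\|\le\frac{41\operatorname{dist}(x_0,\operatorname{Fix}\varphi)}{n+1}.$$

(ii) Let $p+q>4$. There is $c_0>0$, depending only on $p$ and $q$, with the following property. Let $k\ge1$, $\varepsilon>0$ and $H=C=\mathbb R^{2k}$. Suppose that a deterministic black-box method finds, after $N$ evaluations of $A$, a point with $\|x-\varphi(x)\|<\varepsilon$ on every instance in which $\varphi$ has a fixed point in the unit ball. Then
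$$N\ge(c_0/\varepsilon)^{2k}-1.$$

*Proof.* (i) For $\tau=\frac12$, Lemma 1 lets us rewrite (8) as
$$v=T_r^Q(x-\beta Bx+w-v),\qquad u=T_r^F(v-\lambda Av+x-u).$$
Hence $\|v-Yx\|\le\|w-v\|$ and $\|u-\varphi(x)\|\le3\|w-v\|+\|x-u\|$. Since $\frac12<m<\frac32$, we get
$$\|x-\varphi(x)\|\le5\|x-u\|+3\|w-v+\nu(x-u)\|\le\sqrt{68}\,|Z-\Psi Z|.$$
For $P=(x^*,Yx^*)\in\operatorname{Fix}\Psi$ we have $|Z_0-P|^2\le6\|x_0-x^*\|^2$, because $Y$ is $3$-Lipschitz.

Lieder [19] proved that this Halpern iteration satisfies $|Z_n-\Psi Z_n|\le2|Z_0-P|/(n+1)$ for every nonexpansive $\Psi$ on a Hilbert space and every fixed point $P$. The result follows, since $2\sqrt{408}<41$.

(ii) Identify $H$ with $\mathbb C^k$, equipped with the real inner product. Take $t,s,\Gamma_1,\Gamma_2$ from (16), and put
$$\zeta=\frac{1+it}{1-it},\qquad\mu_1=\frac{sp}2(1-\zeta),\qquad\mu_2=\frac{sq}2(1-\bar\zeta).$$
Then $\operatorname{Re}\big((1-\mu_1)\bar\zeta\big)=\Gamma_1$ and $\operatorname{Re}\big((1-\mu_2)\zeta\big)=\Gamma_2$. So there are real $t_1,t_2$ with
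$$1-\mu_1=\Gamma_1\zeta(1+it_1),\qquad1-\mu_2=\Gamma_2\bar\zeta(1+it_2).$$
The bifunctions $F(x,y)=\frac{t_1}r\langle ix,y-x\rangle$ and $Q(x,y)=\frac{t_2}r\langle ix,y-x\rangle$ satisfy (A1)–(A4). Their resolvents $T_r^F$ and $T_r^Q$ are division by $1+it_1$ and by $1+it_2$.

For $G:H\to H$ define
$$\lambda Ay=\mu_1y+(1+it_1)G(\Gamma_1\zeta y),\qquad\beta Bx=\mu_2x.$$
The linear parts of $I-2aA$ and $I-2bB$ have norm $|1-s+s\zeta|<1$. Hence $B$ is $b$-ism, and there is $c_0=c_0(p,q)>0$ such that $A$ is $a$-ism whenever $G$ is $c_0$-Lipschitz. Moreover, $Yx=\Gamma_2\bar\zeta x$, and (16) gives
$$x-\varphi(x)=G(x).$$

We finish with the classical resisting-oracle argument [20]. Run the method with $G\equiv\varepsilon e$, where $e$ is a unit vector. Consider the output and the $N$ points at which $G$ is evaluated. If $(N+1)(\varepsilon/c_0)^{2k}<1$, comparison of volumes gives a point $z$ of the unit ball at distance at least $\varepsilon/c_0$ from all of them. The mapping
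$$G(x)=\min\{\varepsilon,\ c_0\|x-z\|\}\,e$$
then produces the same run. For this instance $z$ is a fixed point of $\varphi$, while the output has residual $\varepsilon$. This is a contradiction. □

## 5 | NUMERICAL

The following example shows that scheme (4) can diverge within the range (5).

**Example 1.** Let $H=C=\mathbb C=\mathbb R^2$, $M=0$ and $r=\lambda=\beta=1$. Put
$$F(x,y)=Q(x,y)=\big\langle\tfrac i2x,\ y-x\big\rangle,\qquad Ax=\big(1-\tfrac53i\big)x,\qquad B=0.$$
We may take $a=\frac9{34}$ and $b=\frac92$, so that $p+q=\frac{34}9+\frac29=4$. Here $S=I$,
$$\varphi(x)=\frac{\frac53i}{(1+\frac i2)^2}\,x=\frac{16+12i}{15}\,x,\qquad\xi=\{0\}.$$
For any weights with $\alpha_n+\beta_n=1$ and $\beta_n\ge c>0$, scheme (4) gives $\|x_{n+1}\|\ge(1+\frac c{15})\|x_n\|$. It therefore diverges from every nonzero starting point.

The choice (7) is $\tau=\frac12$, $\nu=\frac89$. With $k=\frac2{4+i}$ and $j=\frac53ik^2$, the mapping $\Psi$ has the matrix
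$$\begin{pmatrix}k+j&j\\ k+\nu(k+j-1)&k+\nu j\end{pmatrix}.$$
Its trace is $2k+(1+\nu)j$ and its determinant is $k^2+\nu j$. Its eigenvalues are approximately $0.836+0.399i$ and $0.453+0.019i$. Table 1 compares the two linear iterations.

**TABLE 1** Example 1 with $\alpha_n=\beta_n=\frac12$

| Method | Spectral radius of one step | Behaviour |
|---|---|---|
| Scheme (4) | $\sqrt{1105}/30\approx1.108$ | diverges if $x_1\neq0$ |
| Algorithm 1.1 | $\approx0.940$ | converges to $0$ |

### Conclusion

1. Algorithm 1.1 contains the method of [2] and extends its conclusions from $\lambda,\beta<2\min\{a,b\}$ to $\lambda/a+\beta/b\le4$. With vanishing, nonsummable defects $\delta_n$, it converges strongly to the minimum-norm common solution.
2. For $\lambda/a+\beta/b>4$, no black-box method converges weakly to a solution on all solvable instances in $\ell_2$, even for the GSVI.
3. For the SGEP with a solution in the unit ball, residual below $\varepsilon$ costs $O(1/\varepsilon)$ evaluations in the range (5), in any dimension. Outside it, deterministic methods need at least $(c_0/\varepsilon)^{2k}-1$ evaluations in $\mathbb R^{2k}$ in the worst case.

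## References

1. Blum E, Oettli W. From optimization and variational inequalities to equilibrium problems. Math. Student. 1994;**63**:123–145.
2. Saechou K, Kangtunyakarn A. Modified subgradient extragradient method for approximating of the system of general equilibrium problem and fixed point problem. Preprint.
3. Verma RU. On a new system of nonlinear variational inequalities and associated iterative algorithms. Math. Sci. Res. Hot-Line. 1999;**3**(8):65–68.
4. Ceng LC, Wang CY, Yao JC. Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. Math. Methods Oper. Res. 2008;**67**:375–390.
5. Ceng LC, Yao JC. A relaxed extragradient-like method for a generalized mixed equilibrium problem, a general system of generalized equilibria and a fixed point problem. Nonlinear Anal. 2010;**72**:1922–1937.
6. Yazdi M, Hashemi Sababe S. A hybrid viscosity approximation method for a common solution of a general system of variational inequalities, an equilibrium problem, and fixed point problems. J. Comput. Math. 2023;**41**:153–172.
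7. Censor Y, Gibali A, Reich S. The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. 2011;**148**:318–335.
8. Korpelevich GM. The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody. 1976;**12**:747–756.
9. Kanzow C, Shehu Y. Generalized Krasnoselskii–Mann-type iterations for nonexpansive mappings in Hilbert spaces. Comput. Optim. Appl. 2017;**67**:595–620.
10. Giselsson P, Moursi WM. On compositions of special cases of Lipschitz continuous operators. Fixed Point Theory Algorithms Sci. Eng. 2021;**2021**:25.
11. Bartz S, Dao MN, Phan HM. Conical averagedness and convergence analysis of fixed point algorithms. J. Global Optim. 2022;**82**:351–373.
12. Ryu EK. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math. Program. 2020;**182**:233–273.
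13. Aragón-Artacho FJ, Torregrosa-Belén D. A direct proof of convergence of Davis–Yin splitting algorithm allowing larger stepsizes. Set-Valued Var. Anal. 2022;**30**:1011–1029.
14. Bauschke HH, Combettes PL. Convex Analysis and Monotone Operator Theory in Hilbert Spaces. 2nd ed. Springer; 2017.
15. Combettes PL, Hirstoaga SA. Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. 2005;**6**:117–136.
16. Kangtunyakarn A. A new iterative scheme for fixed point problems of infinite family of $\kappa_i$-pseudo contractive mappings, equilibrium problem, variational inequality problems. J. Global Optim. 2013;**56**:1543–1562.
17. Kechris AS. Classical Descriptive Set Theory. Springer; 1995.
18. Maingé PE. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. 2008;**16**:899–912.
19. Lieder F. On the convergence rate of the Halpern-iteration. Optim. Lett. 2021;**15**:405–418.
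20. Nemirovsky AS, Yudin DB. Problem Complexity and Method Efficiency in Optimization. Wiley; 1983.
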